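# Second Order Is Attainable and Optimal for Unified Finite-Window Objectives in On-Policy Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Can one on-policy objective combine the accuracy of the average return in stationary environments with the robustness of the discounted return elsewhere? We determine how far this is possible for finite MDPs with rewards in $[0,1]$ and a state-independent optimal gain, under exact evaluation of tabular policies. We allow any expected score, linear or not, computed from the on-policy reward process over the next $k$ steps. We judge it by the average-reward gap of its worst fixed point.

Taken separately, environments with mixing time $\tau$ admit the gap $e^{-\Theta(k/\tau)}$, and environments with optimal bias span $B$ and no mixing assumption admit $\Theta(B/k)$. No such objective has both rates. If its gap is $O(B/k)$ for every $B>0$, then its gap under mixing is $\Omega((\tau/k)^2)$. That gap is $\Omega(\tau/k)$ for weighted sums of rewards, and $\Omega(1/k)$ for every function of the sampled rewards alone.

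We construct the **guarded window objective**, a nonlinear critic that achieves $O(B/k)$ and $O((\tau/k)^2)$ together without knowing $B$ or $\tau$. More generally, for each convex profile $\varphi$, the best stationary gap compatible with the gap $\varphi^{-1}(B/k)$ is $\varphi(\tau/k)^2+e^{-\Theta(k/\tau)}$, up to constants inside and outside $\varphi$.

## 1 Introduction

On-policy methods such as PPO (Schulman et al. (2017)) score each action by the rewards that follow it under the current policy. The designer must choose the score.

The discounted return is the safe choice. With effective horizon $k=1/(1-\gamma)$, its optimal policy loses $O(B/k)$ in average reward, where $B$ is the span of the optimal bias (Wang et al. (2022)). This needs no mixing, but the error can be of first order in $1/k$ even when the environment mixes quickly. The average return has no such bias, but estimating its advantage from a finite stretch of trajectory relies on mixing.

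Anonymous (n.d.) asked whether a single objective can serve both stationary and non-stationary environments. They proposed the $k$-sliding-window return, the plain sum of the next $k$ rewards. Their analysis compares surrogate losses and leaves open the quality of the resulting policies. We study their question for all finite-window objectives at once:

*With $k$ steps of on-policy lookahead, which guarantees can one objective deliver both with and without mixing?*

The obstacle is that a finite window can overestimate the achievable reward rate by $B/k$. An objective that values time accurately will then pay a large avoidable cost now rather than one step later. Discounting prevents this by rewarding every postponement, at the price of first-order bias.

Our construction rewards postponement only before a shortfall that is unlikely to recur within the window. A recurring shortfall already shows that the policy is far from optimal, so it needs no protection. In a stationary environment the remaining shortfalls are both small and rare, and these two factors give second order.

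All results concern finite MDPs with rewards in $[0,1]$, a constant optimal gain, tabular policies and exact evaluation. Our contributions are as follows.

(1) We introduce the **guarded window objective**. Its fixed points have gap $O(B/k)$ without mixing and $O((\tau/k)^2)$ under mixing time $\tau$. Versions of both bounds hold on average over the iterates of a policy ascent algorithm, whether or not it converges (Theorems 1 and 2).

(2) We prove that no $k$-window objective does better in terms of its worst fixed point, and we determine the trade-off for every convex profile (Theorems 3 and 4). In particular, exponential accuracy for all mixing times, which the sliding window has, forces a gap of $\Omega(1/\log k)$ at span $1$.

(3) We show that a nonlinear critic is needed. Among objectives with gap $O(B/k)$ for every $B>0$, all functions of the sampled rewards remain first order in $1/k$ (Theorem 5).

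## 2 Related Works

The bias of discounting was bounded through mixing by Baxter & Bartlett (2001) and Kakade (2001), and through the bias span by Wang et al. (2022). Truncated sums appear in gradient estimation in Cao & Wan (1998). Baxter & Bartlett (2001) compare truncation with discounting and ask whether there is a theory of optimal filters. Tang et al. (2021) reduce the discount bias by higher-order expansions. All these returns are linear in the rewards, so their truncations fall under Theorem 5.

A fixed point of on-policy improvement is an equilibrium of a time-inconsistent agent. Bayraktar et al. (2023) prove existence of such equilibria for general discount functions. Lattimore & Hutter (2011) and Kleinberg et al. (2016) bound the cost of time inconsistency for linear returns. The tendency of sophisticated agents to act early because their later selves will act anyway was identified by O'Donoghue & Rabin (1999). Our hard instance exploits a similar effect.

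We borrow several tools. Lemma 1 is a form of the classical residual bound on the gain (Odoni (1969)). Running an experts algorithm at every state follows Even-Dar et al. (2009). Our views are finite-depth probabilistic bisimulation classes (Larsen & Skou (1991)), and arguing from identical local views is standard in distributed computing (Angluin (1980)). The outcome resembles the first-order barrier of Godunov (1959) for linear monotone difference schemes, which nonlinear limiters overcome (Harten (1983)).

## 3 Preliminaries

An MDP has a finite state set $S$ and at most $|A|$ actions per state. Taking $a$ in $s$ produces a random pair $(r_0,s_1)$ with finite support and $r_0\in[0,1]$. We write $r(s,a)$ for the mean reward and $P(\cdot|s,a)$ for the law of $s_1$.

Policies are stationary and may be randomized. A policy $\pi$ has transition matrix $P^\pi$, mean reward vector $r^\pi$, and sliding-window value $V_k^\pi=\sum_{t<k}(P^\pi)^tr^\pi$. Its gain from the worst initial state is $\rho^\pi=\min_s\lim_n V_n^\pi(s)/n$. Some stationary distribution $d^\pi$ of $P^\pi$ satisfies $\rho^\pi=d^\pi r^\pi$.

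Let $\mathrm{sp}(f)=\max f-\min f$. A stochastic matrix $K$ has Dobrushin coefficient $\beta(K)=\max_{s,s'}D_{\mathrm{TV}}(K(s,\cdot),K(s',\cdot))$. This coefficient is convex and submultiplicative, and

$$\mathrm{sp}(Kf)\le\beta(K)\,\mathrm{sp}(f),\qquad |Kf-\mu f|\le\beta(K)\,\mathrm{sp}(f)\quad\text{if }\mu K=\mu. \tag{1}$$

### 3.1 Stationary and Non-Stationary Environments

**Assumption 1** (Constant optimal gain). *There are $\rho^*\in\mathbb R$ and $h:S\to\mathbb R$ such that, for all $s$,*
$$\rho^*+h(s)=\max_a\Big\{r(s,a)+\sum_{s'}P(s'|s,a)h(s')\Big\}.$$

This holds exactly when the optimal gain is independent of the initial state, and that gain is then $\rho^*$ (Puterman (1994), Chapters 8 and 9). We write $\mathrm{Gap}(\pi)=\rho^*-\rho^\pi$.

**Definition 1** (Environment classes). *For an integer $\tau\ge1$, the class $\mathcal M_{\rm st}(\tau)$ consists of the MDPs in which every policy has $\beta((P^\pi)^\tau)\le1/2$. For $B>0$, the class $\mathcal M_{\rm ns}(B)$ consists of the MDPs satisfying Assumption 1 with $\mathrm{sp}(h)\le B$.*

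Assumption 1 holds automatically in $\mathcal M_{\rm st}(\tau)$. A finite chain always has a stationary distribution, so we model the non-stationary regime by assuming nothing about mixing. Thus $\mathcal M_{\rm ns}(B)$ allows absorbing goals, episodes with resets, periodic behavior and arbitrarily long transients.

### 3.2 Window Objectives

The *view* of depth $0$ is a constant. The view $\mathcal V^\pi_j(s)$ of depth $j\ge1$ is the law of $(r_0,\mathcal V^\pi_{j-1}(s_1))$ when $\pi$ is run from $s$. It records the law of the next $j$ rewards and how forecasts of those rewards change along the way. It does not record the names of states.

**Definition 2** (Window objective). *A $k$-window objective is an arbitrary real function $\Psi$ of a reward and a view of depth $k-1$. Its action values and advantages are*
$$Q^\pi(s,a)=\mathbb E\big[\Psi(r_0,\mathcal V^\pi_{k-1}(s_1))\mid s_0=s,a_0=a\big],\qquad A^\pi(s,a)=Q^\pi(s,a)-\sum_{a'}\pi(a'|s)Q^\pi(s,a').$$

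No continuity or monotonicity is required. Three subclasses matter below.

- *Monte Carlo returns* have $Q^\pi(s,a)=\mathbb E_\pi[G(r_0,\dots,r_{k-1})\mid s,a]$ for some function $G$.
- *Linear returns* have $G=\sum_{t<k}\omega_tr_t$ with real weights. The sliding window has $\omega_t=1$.
- *Critic objectives* have $Q^\pi(s,a)=\mathbb E[r_0+U^\pi(s_1)\mid s,a]$, where $U^\pi(s)$ is a function of $\mathcal V^\pi_{k-1}(s)$. Their *residual* is $g^\pi=r^\pi+P^\pi U^\pi-U^\pi$.

**Definition 3** (Fixed points). *A sequence $\pi_1,\dots,\pi_n$ is $\varepsilon$-stable if $\frac1n\sum_iA^{\pi_i}(s,a)\le\varepsilon$ for all $(s,a)$. A fixed point is a single $0$-stable policy, that is, one that uses only maximizers of its own $Q^\pi(s,\cdot)$.*

For a given objective, let $\mathcal E_{\rm st}(\tau)$ be the supremum of the gap over all fixed points in all MDPs of $\mathcal M_{\rm st}(\tau)$. Define $\mathcal E_{\rm ns}(B)$ likewise. If some MDP in a class has no fixed point, we set the corresponding quantity to $1$.

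A bar denotes the average over $\pi_1,\dots,\pi_n$.

**Lemma 1** (Residual bound). *Suppose Assumption 1 holds and $\pi_1,\dots,\pi_n$ is $\varepsilon$-stable for a critic objective. If $s_\circ$ minimizes $\bar U-h$, then $\bar g(s_\circ)\ge\rho^*-\varepsilon$.*

**Lemma 2** (Each class separately). *For $\tau\ge2$ and $0<B\le k$, every $k$-window objective has*
$$\mathcal E_{\rm st}(\tau)\ge(1-1/\tau)^k,\qquad\mathcal E_{\rm ns}(B)\ge\frac{B}{4k}.$$
*The sliding window has $\mathcal E_{\rm st}(\tau)\le2^{-\lfloor(k-1)/\tau\rfloor}$.*

Theorem 1 below attains the order $B/k$. A perfectly unified objective would therefore have the two rates $e^{-\Theta(k/\tau)}$ and $\Theta(B/k)$.

## 4 Guarded Window Objective

A *profile* is a continuous convex function $\varphi:[0,1]\to[0,1]$ with $\varphi(0)=0$. Both $\varphi(u)$ and $\varphi(u)/u$ are nondecreasing, and $\varphi(u)\le u$. Put $\varphi^{-1}(v)=\max\{u\in[0,1]:\varphi(u)\le v\}$. The main case is $\varphi(u)=u$.

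Fix an integer $\ell\ge1$ and a policy $\pi$, and write $P=P^\pi$ and $r=r^\pi$. Define

$$\mathsf M_j=\frac1{j\ell}\sum_{t<j\ell}P^t\quad(j=1,2,3),\qquad\mathsf F=P^\ell\,\mathsf M_1.$$

The rows of $\mathsf M_1$ are the $\ell$-step state visitation distributions. We form four functions of the state:

$$\begin{aligned}
\text{outlook:}\quad&\hat\rho=\mathsf F\mathsf M_3r,\\
\text{shortfall:}\quad&D=(\hat\rho-\mathsf M_2r)_+,\\
\text{peak shortfall:}\quad&Z(s)=\max_{0\le\sigma\le\ell-1}\mathbb E_\pi[D(s_\sigma)\mid s_0=s],\\
\text{guard:}\quad&b=(\varphi(D)-2\,\mathsf FZ)_+.
\end{aligned}$$

The maximum is over stopping times. Equivalently, $Z=Z_{\ell-1}$, where $Z_0=D$ and $Z_{j+1}=\max\{D,PZ_j\}$. The guard is positive only where the present shortfall is large compared with the peak expected later.

Let $J_1,J_2,J_3$ be independent of each other and of the trajectory, with $J_j$ uniform on $\{0,\dots,j\ell-1\}$. Set $T'=\ell+J_1$ and $T=T'+J_3$. The **guarded window objective** is the critic objective with

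$$U^\pi(s)=\mathbb E_\pi\Big[\sum_{t<T}r_t+\frac19\sum_{t<T'}b(s_t)\;\Big|\;s_0=s\Big]. \tag{2}$$

The first sum is a sliding window with a tapered end. Computing $U^\pi$ takes $O(\ell)$ multiplications by $P^\pi$, the same order as computing $V^\pi_\ell$.

### 4.1 Guarded Window Policy Optimization

Algorithm 1 uses the standard KL-regularized policy update.

---

**Algorithm 1:** Guarded window policy optimization

**Input:** block length $\ell$, profile $\varphi$, number of iterations $n$
**Output:** policies $\pi_1,\dots,\pi_n$

1. Let $\pi_1$ be uniform, and set $\alpha=\frac1{4\ell}\sqrt{8\ln|A|/n}$.
2. **for** $i=1,\dots,n$ **do**
3. &emsp;Policy evaluation: compute $U^{\pi_i}$ and $Q^{\pi_i}$ from (2).
4. &emsp;Policy improvement: set $\pi_{i+1}(a|s)\propto\pi_i(a|s)\exp(\alpha Q^{\pi_i}(s,a))$.
5. **end**

---

**Lemma 3** (Basic properties). *The guarded window objective is a $10\ell$-window objective and has a fixed point in every finite MDP. Its residual is*
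$$g^\pi=\hat\rho+\tfrac19(\mathsf Fb-b). \tag{3}$$
*The output of Algorithm 1 is $\varepsilon$-stable with $\varepsilon=3\ell\sqrt{\ln|A|/n}$.*

### 4.2 Comparison with the Discounted Return

We first give the guarantee that needs no mixing.

**Theorem 1** (Non-stationary guarantee). *Suppose Assumption 1 holds with $\mathrm{sp}(h)\le B$. If $\pi_1,\dots,\pi_n$ is $\varepsilon$-stable for the guarded window objective, then for every state $s$,*
$$\rho^*-\frac1n\sum_{i=1}^n\frac{V_\ell^{\pi_i}(s)}{\ell}\le5\,\varphi^{-1}\Big(\frac{9B}{\ell}+9\varepsilon\Big).$$
*In particular, every fixed point has $\mathrm{Gap}(\pi)\le5\varphi^{-1}(9B/\ell)$.*

For $\varphi(u)=u$, the gap is at most $45B/\ell$, the same order as for discounting with effective horizon $\ell$. The theorem also controls transient performance, since it holds from every initial state. Redrawing a uniformly random iterate every $\ell$ steps gives a policy with memory whose long-run gap obeys the displayed bound.

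### 4.3 Comparison with the Average Return

The second guarantee depends on how little the window visitation distribution varies with the initial state.

**Theorem 2** (Stationary guarantee). *Suppose Assumption 1 holds and $\pi_1,\dots,\pi_n$ is $\varepsilon$-stable for the guarded window objective. If every $\pi_i$ has $\beta(\mathsf M_1)\le x\le1$ and $\beta(P^\ell)\le\xi$, then*
$$\frac1n\sum_{i=1}^n\mathrm{Gap}(\pi_i)\le\frac19\varphi(x)^2+\frac43x^2\xi+\varepsilon.$$

In $\mathcal M_{\rm st}(\tau)$ we have $\beta(P^t)\le2^{-\lfloor t/\tau\rfloor}$. For $\tau\le\ell/2$ we may therefore take

$$x=2\tau/\ell,\qquad\xi=2^{-\lfloor\ell/\tau\rfloor}. \tag{4}$$

**Remark 1.** *Theorem 2 also covers periodic gaits, which Anonymous (n.d.) regard as stationary although they do not mix. Suppose a fixed point enters one deterministic cycle of length at most $\tau\le\ell/2$ within $\tau$ steps from every state. Any two $\ell$-step trajectories then share a segment of length $\ell-2\tau$. We can take $x=2\tau/\ell$ and $\xi=1$, so the gap is still $O((\tau/\ell)^2)$.*

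## 5 Limits of Unification

### 5.1 Main Result

The square in Theorem 2 cannot be improved by any other design.

**Theorem 3** (Barrier for all window objectives). *Let $3\le\tau\le k$ be integers and $0<B\le\tau/8$. Every $k$-window objective satisfies*
$$\mathcal E_{\rm st}(\tau)\ge\frac15\Big(\frac Bk\Big)^2\qquad\text{or}\qquad\mathcal E_{\rm ns}(B)\ge\frac{\tau}{8k}.$$

The proof uses two MDPs that do not depend on the objective. Each has one decision state, where a machine can be repaired at a cost. Repairing is optimal in the stationary MDP and wasteful in the other, but the two look identical for $k$ steps.

Combining the upper and lower bounds gives the trade-off.

**Theorem 4** (Optimal trade-off). *Let $\varphi$ be a profile.*

*(a) For $k=10\ell$, the guarded window objective satisfies, simultaneously for all $B>0$ and $\tau\le k/20$,*
$$\mathcal E_{\rm ns}(B)\le5\varphi^{-1}\Big(\frac{90B}{k}\Big),\qquad\mathcal E_{\rm st}(\tau)\le\varphi\Big(\frac{20\tau}{k}\Big)^2+2^{1-\lfloor k/(10\tau)\rfloor}.$$

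*(b) Suppose a $k$-window objective has $\mathcal E_{\rm ns}(B)\le C\varphi^{-1}(CB/k)$ for some $C\ge1$ and all $B>0$. Then, for $3\le\tau\le k$,*
$$\mathcal E_{\rm st}(\tau)\ge\frac1{5C^2}\,\varphi\Big(\frac{\tau}{8Ck}\Big)^2.$$

By Lemma 2, an exponential term in (a) is unavoidable. Table 1 lists three cases.

**Table 1:** Simultaneous rates for small $B/k$ and $\tau/k$, with $\tau\ge3$. In each row, the stationary rate is optimal given the non-stationary rate. Constants may depend on $m$.

| Profile $\varphi(u)$ | Non-stationary gap | Stationary gap |
|---|---|---|
| $u$ | $B/k$ | $(\tau/k)^2$ |
| $u^m,\ m\ge1$ | $(B/k)^{1/m}$ | $(\tau/k)^{2m}$ |
| $e^{2-2/u}$ | $1/\log(k/B)$ | $e^{-\Theta(k/\tau)}$ |

Suppose a family of objectives has $\mathcal E_{\rm st}(\tau)\le c_1e^{-c_2k/\tau}$ for all $k$ and $\tau$, as the sliding window does. For large $k$, apply Theorem 3 with $B=1$ and $\tau=\lfloor c_2k/(3\ln k)\rfloor$. The first alternative fails, so $\mathcal E_{\rm ns}(1)=\Omega(1/\log k)$. Guaranteeing gap $\varepsilon$ at span $1$ then needs a window exponential in $1/\varepsilon$, whereas the guarded window with $\varphi(u)=u$ needs $O(1/\varepsilon)$.

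### 5.2 Necessity of a Nonlinear Critic

The guarded window applies nonlinear operations to *expected* rewards. Neither reweighting the rewards nor transforming the sampled rewards can replace this.

**Theorem 5** (First-order barriers).

*(a) Let $3\le\tau\le k$ and $0<B\le\tau/8$. Every linear return with window $k$ satisfies*
$$\mathcal E_{\rm st}(\tau)\ge\frac{B}{9k}\qquad\text{or}\qquad\mathcal E_{\rm ns}(B)\ge\frac{\tau}{8k}.$$

*(b) Let $0<B\le1/16$. Every Monte Carlo return with window $k$ satisfies*
$$\mathcal E_{\rm st}(1)\ge\frac{B}{3k}\qquad\text{or}\qquad\mathcal E_{\rm ns}(B)\ge\frac1{24k}.$$

Suppose $\mathcal E_{\rm ns}(B)\le CB/k$ for all $B>0$, where $C\ge1$. Letting $B\uparrow\tau/(8C)$ in (a) gives $\mathcal E_{\rm st}(\tau)\ge\tau/(72Ck)$ for linear returns. Letting $B\uparrow1/(24C)$ in (b) gives $\mathcal E_{\rm st}(1)\ge1/(72Ck)$ for all Monte Carlo returns. The second conclusion uses the guarantee at spans below $1$.

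## 6 Conclusion

For finite MDPs with a constant optimal gain, no $k$-window objective is optimal both with and without mixing. A nonlinear critic can keep the $O(B/k)$ guarantee of discounting while squaring its stationary error, and no window objective can do more.

The upper bounds assume exact tabular evaluation, and we have not optimized their constants or run experiments. The lower bounds concern worst-case fixed points. They do not cover methods that use state identities, statistics pooled across states, off-policy evaluation or unbounded lookahead.

## A Proof of Lemma 1

Let $a$ attain the maximum in Assumption 1 at $s_\circ$. For a critic objective,
$$A^\pi(s_\circ,a)=r(s_\circ,a)+\sum_{s'}P(s'|s_\circ,a)\big(U^\pi(s')-U^\pi(s_\circ)\big)-g^\pi(s_\circ).$$
The choice of $s_\circ$ gives $\bar U(s')-\bar U(s_\circ)\ge h(s')-h(s_\circ)$ for every $s'$. Averaging over the policies yields
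$$\varepsilon\ge r(s_\circ,a)+\sum_{s'}P(s'|s_\circ,a)\big(h(s')-h(s_\circ)\big)-\bar g(s_\circ)=\rho^*-\bar g(s_\circ).\qquad\square$$

## B Proof of Lemma 2

*Stationary lower bound.* A state $o$ has two actions. Action $j$ enters a path $(j,1),\dots,(j,k)$ whose last state loops to itself. Every transition is replaced by a move to $o$ with probability $1/\tau$. Hence $\beta(P^\pi)\le1-1/\tau$, and the MDP lies in $\mathcal M_{\rm st}(\tau)$.

The reward is $1$ at $(1,k)$ and $0$ elsewhere. The first $k$ rewards from $o$ are always zero, so the two actions have equal values. Always choosing action $2$ is therefore a fixed point, with gap $(1-1/\tau)^k$.

*Non-stationary lower bound.* Take two deterministic cycles of length $2k$ that meet only at $o$. All rewards are zero except the last $k$ on the first cycle, which equal $B/(2k)$. Then $\rho^*=B/(4k)$.

Put $h(o)=0$, and let $h(s)$ be the sum of $r-\rho^*$ from $s$ until $o$ is reached. This solves Assumption 1 with values in $[-B/2,B/4]$. The actions at $o$ again tie, so choosing the second cycle is a fixed point with gap $B/(4k)$.

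*Sliding window.* This is the critic objective with $U^\pi=V^\pi_{k-1}$. By (1), its residual satisfies
$$g^\pi=(P^\pi)^{k-1}r^\pi\le\rho^\pi+2^{-\lfloor(k-1)/\tau\rfloor}.$$
Lemma 1 gives the bound. Fixed points exist by Kakutani's theorem: $Q^\pi$ is continuous in $\pi$, so the map sending $\pi$ to its set of greedy policies has a closed graph and nonempty convex values. $\square$

## C Proof of Lemma 3

By induction, a view of depth $j+1$ determines the view of depth $j$. The function $r^\pi$ is determined by depth $1$. If $f$ is determined by depth $j$, then $Pf$ is determined by depth $j+1$, while pointwise operations need no further depth. Thus $\hat\rho$ and $D$ need depth $5\ell-1$, $Z$ needs $6\ell-2$, $b$ needs $8\ell-3$, and $U^\pi$ needs at most $10\ell-5$. All operations are continuous in $\pi$, so fixed points exist as in Appendix B.

Let $w_t=\Pr(T>t)$ and $w'_t=\Pr(T'>t)$. Then
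$$U^\pi=\sum_tw_tP^tr+\frac19\sum_tw'_tP^tb.$$
Telescoping gives
$$(I-P)\sum_tw_tP^t=I-\mathbb E[P^T]=I-\mathsf F\mathsf M_3,\qquad(I-P)\sum_tw'_tP^t=I-\mathsf F, \tag{5}$$
where $P^T$ is the $T$-th power. This proves (3).

We have $0\le b\le1$, $\mathbb ET=3\ell-1$ and $\mathbb ET'\le2\ell$, so $0\le Q^\pi\le4\ell$. For any sequence of $n$ payoff vectors in $[0,R]^N$, exponential weights with uniform initialization and step $\alpha$ has regret at most $\ln N/\alpha+n\alpha R^2/8$ (Cesa-Bianchi & Lugosi (2006), Theorem 2.2). Applying this at each state with $R=4\ell$ gives
$$\frac1n\sum_iA^{\pi_i}(s,a)\le4\ell\sqrt{\frac{\ln|A|}{2n}}\le3\ell\sqrt{\frac{\ln|A|}{n}}.\qquad\square$$

## D Proof of Theorem 1

We first bound the residual and the critic of an arbitrary policy. Lemma 1 then shows that losses are small from one state, and the critic transfers this to every state.

Put $y=B/\ell$ and $\delta=\rho^*+h-r-Ph$. Assumption 1 gives $\delta\ge0$. Define
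$$L_{\rm near}=\mathsf M_2\delta,\qquad L_{\rm far}=\mathsf F\mathsf M_3\delta,\qquad W=\sum_tw_tP^t\delta.$$

**Step 1: the residual.** Since $r=\rho^*-\delta+(I-P)h$, telescoping gives
$$|\mathsf M_jr-\rho^*+\mathsf M_j\delta|\le y/j. \tag{6}$$
Consequently,
$$\hat\rho\le\rho^*-L_{\rm far}+\frac y3,\qquad L_{\rm near}-L_{\rm far}-y\le D\le L_{\rm near}+y. \tag{7}$$

For a stopping time $\sigma\le\ell-1$, the strong Markov property and $\delta\ge0$ give
$$\mathbb E[L_{\rm near}(s_\sigma)]=\frac1{2\ell}\,\mathbb E\sum_{t=\sigma}^{\sigma+2\ell-1}\delta(s_t)\le\frac32(\mathsf M_3\delta)(s_0).$$
Hence $\mathsf FZ\le\frac32L_{\rm far}+y$. Also $\varphi(D)-2\mathsf FZ\le b\le D\le Z$, so $\mathsf Fb-b\le3\mathsf FZ-\varphi(D)$. Substituting into (3) yields
$$g^\pi\le\rho^*-\frac12L_{\rm far}-\frac19\varphi(D)+\frac23y. \tag{8}$$

**Step 2: the critic.** By (5),
$$\sum_tw_tP^tr=\rho^*\mathbb ET-W+h-\mathsf F\mathsf M_3h.$$
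The coefficient of $P^u\delta$ in $\sum_tw'_tP^tL_{\rm near}$ is at most $\Pr(T'+J_2>u)$, which is at most $w_u$. Since $0\le b\le L_{\rm near}+y$ and $\mathbb ET'\le2\ell$,
$$0\le\sum_tw'_tP^tb\le W+2B.$$
Therefore
$$-\max h-W\;\le\;U^\pi-h-\rho^*\mathbb ET\;\le\;-\min h-\frac89W+\frac29B. \tag{9}$$

The probabilities $p_t=\Pr(T=t)$ are nonincreasing for $t\ge2\ell-1$ and vanish for $t>5\ell-2$. So $w_t\le3\ell p_t$ for $t\ge2\ell$. Moreover, $w_t\le1$ always, $w_t=1$ for $t<\ell$, and $L_{\rm far}=\sum_tp_tP^t\delta$. Thus
$$\ell\,\mathsf M_1\delta\le W\le2\ell L_{\rm near}+3\ell L_{\rm far}. \tag{10}$$

**Step 3: averaging.** Put $z=y+\varepsilon$ and $\psi=\varphi^{-1}(9z)$. If $9z>1$, then $\psi=1$ and the theorem is trivial. Otherwise $\psi\ge9z$.

Let $s_\circ$ minimize $\bar U-h$. Lemma 1, the average of (8), and Jensen's inequality give
$$\frac12\bar L_{\rm far}(s_\circ)+\frac19\varphi(\bar D(s_\circ))\le z.$$
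So $\bar L_{\rm far}(s_\circ)\le2z$ and $\bar D(s_\circ)\le\psi$. By (7), $\bar L_{\rm near}(s_\circ)\le\psi+3z$. By (10), $\bar W(s_\circ)\le\ell(2\psi+12z)$.

Every $s$ satisfies $(\bar U-h)(s)\ge(\bar U-h)(s_\circ)$. The average of (9) then gives
$$\frac89\bar W(s)\le\bar W(s_\circ)+\frac{11}9B.$$
Finally, (6) and (10) imply
$$\rho^*-\frac{\bar V_\ell(s)}{\ell}\le\frac{\bar W(s)}{\ell}+y\le\frac94\psi+16z\le5\psi.$$
For a fixed point, integrate against $d^\pi$ and use $d^\pi V^\pi_\ell=\ell\rho^\pi$. $\square$

## E Proof of Theorem 2

Fix one policy $\pi$ of the sequence, and put $\mu=d^\pi$ and $c=\mu Z$. The key step is that shortfalls well above $c$ are rare.

**Lemma 4** (Rarity of large shortfalls). *If $\beta(\mathsf M_1)\le x$ and $u>2c$, then $\mu(D\ge u)\le2xc/u$.*

*Proof.* Let $E=\{D\ge u\}$, and start the chain from $\mu$. Let $q$ be the probability of visiting $E$ before time $\ell$. Stopping at the first visit, or at time $\ell-1$ if there is none, shows that $c\ge qu$. Hence $q\le c/u<1/2$.

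The expected number of visits before time $\ell$ is $\ell\mu(E)$. By (1), the expected number of visits in $\ell$ steps from any state is at most $\ell(\mu(E)+x)$. The strong Markov property at the first visit gives $\mu(E)\le q(\mu(E)+x)$. So $\mu(E)\le2qx\le2xc/u$. $\square$

Each $\mathsf M_j$ is a stochastic matrix times $\mathsf M_1$. Thus $\hat\rho(s)$ and $(\mathsf M_2r)(s)$ are both averages of values of $\mathsf M_1r$, a function of span at most $x$. It follows that $D$, $Z$ and $b$ take values in $[0,x]$. Since $\beta(\mathsf F)\le x\xi$ and $\beta(\mathsf M_3)\le x$, (1) gives
$$\hat\rho\le\rho^\pi+x^2\xi,\qquad\mathsf FZ\ge c-x^2\xi,\qquad\mathsf Fb\le\mu b+x^2\xi. \tag{11}$$

For $2c<v\le\varphi(x)$, let $u\le x$ be the least number with $\varphi(u)=v$. Then $u\ge v>2c$. Lemma 4 and the monotonicity of $\varphi(u)/u$ give
$$\mu(\varphi(D)\ge v)=\mu(D\ge u)\le\frac{2xc}{u}\le x\,\frac{\varphi(u)}{u}\le\varphi(x).$$
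Integrating over $v$ yields $\mu\big[(\varphi(D)-2c)_+\big]\le\varphi(x)^2$. By (11), $\mu b\le\varphi(x)^2+2x^2\xi$.

Using (3), (11) and $b\ge0$, we obtain at every state
$$g^\pi\le\hat\rho+\frac19\mathsf Fb\le\rho^\pi+\frac19\varphi(x)^2+\frac43x^2\xi.$$
Average over the sequence and apply Lemma 1. $\square$

## F Proof of Theorem 3

Put $\eta=B/k\le1/8$ and $q=\eta/\tau$. Both MDPs have a decision state *off*, and their actions are built from two outcomes:

- *Repair* gives reward $0$ and turns the machine on with probability $2/\tau$. Otherwise it stays off.
- *Wait* gives reward $1-\eta$ and leaves the machine off.

The MDP $M_{\rm st}$ has one more state, *on*, which gives reward $1$ and moves to *off* with probability $q$. Its actions at *off* are *repair* and *half*. The action *half* draws the outcome *repair* or *wait* by a fair coin.

The MDP $M_{\rm ns}$ has the actions *repair* and *wait*. It has further states $\mathit{on}_1,\dots,\mathit{on}_k$, each with reward $1$, and a successful repair leads to $\mathit{on}_1$. For $i<k$, the state $\mathit{on}_i$ moves to *off* with probability $q$ and to $\mathit{on}_{i+1}$ otherwise. The state $\mathit{on}_k$ always moves to *off*.

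We index policies by the overall probability $p$ of the outcome *repair*. In $M_{\rm st}$ this ranges over $[1/2,1]$.

**Lemma 5** (The non-stationary instance). *For any $q\in[0,1]$, $M_{\rm ns}$ lies in $\mathcal M_{\rm ns}(B)$, and every policy with $p\ge1/2$ has gap at least $\tau/(8k)$.*

*Proof.* Take $\rho^*=1-\eta$ and $h(\mathit{off})=0$. Let $h(\mathit{on}_i)$ be $\eta$ times the expected time to reach *off*, so that $0\le h\le B$. The equation in Assumption 1 holds at each $\mathit{on}_i$. At *off*, waiting attains $\rho^*$, while repairing gives at most $2B/\tau\le1/4<\rho^*$.

One off–on cycle contains $\tau/2$ repair steps in expectation and at most $k$ on-steps. Its expected sum of $\rho^*-r_t$ is therefore at least
$$(1-\eta)\frac\tau2-\eta k\ge\frac{5\tau}{16}.$$
Its expected length is at most $\tau/(2p)+k\le2k$. The renewal-reward formula gives a gap of at least $5\tau/(32k)$. $\square$

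**The stationary instance.** Every policy in $M_{\rm st}$ has
$$\beta(P^\pi)=1-q-2p/\tau\in(0,1-1/\tau],$$
so $M_{\rm st}\in\mathcal M_{\rm st}(\tau)$. The renewal-reward formula gives gain $1-\eta/2$ at $p=1/2$ and gain $1-\eta/(2+\eta)$ at $p=1$. Thus $p=1/2$ has gap at least
$$\frac{\eta^2}{2(2+\eta)}\ge\frac{\eta^2}{5}.$$

**Equal views.** Fix $p\in[1/2,1]$. For $j\le k-1$, the depth-$j$ views at *off* agree in the two MDPs. Also, the depth-$j$ view at $\mathit{on}_i$ equals that at *on* whenever $i+j\le k$. Both claims follow by simultaneous induction on $j$, because rewards and transitions agree at *off* and at every $\mathit{on}_i$ with $i<k$.

Hence the outcomes *repair* and *wait* receive the same expected scores $Q_{\rm rep}(p)$ and $Q_{\rm wait}(p)$ in both MDPs. The action *half* receives their mean.

**Conclusion.** Suppose $\mathcal E_{\rm st}(\tau)<\eta^2/5$. Then $M_{\rm st}$ has a fixed point, and it must have $p>1/2$. It uses the action *repair* with positive probability, so $Q_{\rm rep}(p)\ge Q_{\rm wait}(p)$. If $p<1$, it also uses *half*, so equality holds. The policy with the same $p$ is therefore a fixed point of $M_{\rm ns}$. Lemma 5 gives $\mathcal E_{\rm ns}(B)\ge\tau/(8k)$. $\square$

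## G Proof of Theorem 4

Part (a) follows from Lemma 3, Theorems 1 and 2, and (4), with $\ell=k/10$ and $\varepsilon=0$.

For (b), put $u=\tau/(8Ck)$. There is nothing to prove if $\varphi(u)=0$. Otherwise take $0<B<k\varphi(u)/C$. Then $B\le\tau/8$ and $\varphi^{-1}(CB/k)<u$, so $\mathcal E_{\rm ns}(B)<\tau/(8k)$. Theorem 3 gives $\mathcal E_{\rm st}(\tau)\ge(B/k)^2/5$. Let $B\uparrow k\varphi(u)/C$. $\square$

## H Proof of Theorem 5

Put $\eta=B/k$ in both parts.

**(a)** Let $\theta=1-2/\tau$, and define
$$\Gamma=\frac2\tau\sum_{t=1}^{k-1}\omega_t\theta^{t-1}-(1-\eta)\omega_0.$$

Suppose $\Gamma\ge0$. Take $M_{\rm ns}$ with $q=0$ and the policy $p=1$. After *repair*, the expected reward at time $t<k$ is $1-\theta^t$. After *wait*, it is $1-\eta$ at time $0$ and $1-\theta^{t-1}$ for $1\le t<k$. So $Q_{\rm rep}-Q_{\rm wait}=\Gamma\ge0$, and $p=1$ is a fixed point. Lemma 5 gives $\mathcal E_{\rm ns}(B)\ge\tau/(8k)$.

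Suppose $\Gamma<0$. Take a two-state MDP in which *on* gives reward $1$ and moves to *off* with probability $1/\tau$. There are two actions at *off*:

- *Slow* gives reward $1/3$ and moves to *on* with probability $1/\tau$.
- *Fast* gives reward $\eta/3$ and moves to *on* with probability $2/\tau$.

Every policy has $\beta(P^\pi)\le\theta$, so this MDP lies in $\mathcal M_{\rm st}(\tau)$. Under *slow*, the expected rewards at time $t$ from the two states differ by $\frac23\theta^t$. Hence $Q_{\rm fast}-Q_{\rm slow}=\Gamma/3<0$, and *slow* is a fixed point. Its gain is $2/3$, while *fast* has gain $2/3+\eta/9$.

**(b)** All rewards lie in $\{0,1\}$. At *off*, the outcome *wait* pays $1$ with probability $1/2-\eta$ and stays. The outcome *repair* pays $1$ with probability $1/4$, and its destination depends on the MDP.

*The first MDP* has the actions *wait* and *repair*. A repair enters a path of $k$ states with independent fair rewards, which then returns to *off*. Take $\rho^*=1-\tfrac12-\eta$ and $h(\mathit{off})=0$, and let $h$ on the path be $\eta$ times the remaining number of steps. Since $1/4+B\le1/2-\eta$, Assumption 1 holds with span $B$. A policy that repairs with probability $p\ge1/2$ has gap
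$$\frac{1/4-\eta-B}{1/p+k}\ge\frac1{24k}.$$

*The second MDP* has the states *on* and *off*. A repair moves to a uniformly random state, independently of its reward. The actions at *off* are *repair* and the fair mixture *half*. Under *half*, the law $\nu$ of $(r_0,s_1)$ is
$$\nu(0,\mathit{off})=\tfrac7{16}+\tfrac\eta2,\quad\nu(1,\mathit{off})=\tfrac5{16}-\tfrac\eta2,\quad\nu(0,\mathit{on})=\tfrac3{16},\quad\nu(1,\mathit{on})=\tfrac1{16}.$$
The state *on* has a single action, which gives each pair $(r,s')$ probability $\frac12-\nu(r,s')$.

Every policy in this MDP has $\beta(P^\pi)=3/4-p/2\le1/2$, so it lies in $\mathcal M_{\rm st}(1)$. Under *half*, a uniform state produces a uniform pair $(r_0,s_1)$. The rewards from a uniform state are therefore independent fair bits, and the gain is $1/2$. Always repairing has gain
$$\frac13\cdot\frac14+\frac23\Big(\frac58+\frac\eta2\Big)=\frac12+\frac\eta3.$$

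At $p=1/2$, each outcome at *off* induces the same law of $(r_0,\dots,r_{k-1})$ in both MDPs, because in both the first repair is followed by independent fair bits. So the difference $Q_{\rm rep}-Q_{\rm wait}$ at $p=1/2$ is also the same.

If this difference is at most zero, *half* is a fixed point of the second MDP, and $\mathcal E_{\rm st}(1)\ge\eta/3$.

Otherwise, consider the difference in the first MDP. It is a polynomial in $p$ and is positive at $1/2$. It either vanishes at some $p\in(1/2,1]$ or is positive at $p=1$. In both cases there is a fixed point with $p>1/2$, so $\mathcal E_{\rm ns}(B)\ge1/(24k)$. $\square$
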